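\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ja}{\mathcal{J}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\bv}{\overline{v}}
\newcommand{\wQ}{\widehat{Q}}

\begin{document}

\title{Continuous time particle Gibbs samplers:\\ hard obstacles and horizon-free convergence rates}
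\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The particle Gibbs sampler of Arnaudon and Del Moral targets a continuous time Feynman-Kac measure on paths of length $t$. For a bounded potential and a mixing reference process, $n$ iterations with $N$ particles are known to reduce the total variation error by a factor $(c(t\vee1)/N)^n$. This gives no information when $t$ is large compared with $N$. We strengthen this result in two directions. First, we extend the duality formula and the contraction estimate to every killed Markov process with atomless lifetimes. Hard obstacles are allowed, no mixing or non-explosion condition is needed, and the estimate is nontrivial for all $t$ and all $N\geq2$. Second, for bounded potentials, short-time mixing and $N$ above a fixed threshold, we remove the horizon from the estimate. The error on the last $w\geq1$ units of time is at most $(c(w+n)/N)^n$, and also at most $e^{cw}(1+n/(cN))^{-N/c}$, whatever the value of $t$. An example shows that both rates in $(n,N)$ are optimal up to the constant $c$.\\

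\emph{Keywords}: Feynman-Kac measures, particle Gibbs samplers, Fleming-Viot systems, hard obstacles, ancestral lines, Harnack inequalities, maximal coupling.\\

\emph{Mathematics Subject Classification}: 60K35, 60J22, 65C35, 47D08.
\end{abstract}

\section{Introduction}

A Feynman-Kac measure on path space is the law of a Markov trajectory conditioned to survive some killing mechanism. Such measures describe optimal filters, quasi-stationary regimes and rare events. They are commonly approximated by the ancestral lines of a population of $N$ particles, in which each death is compensated by the branching of a survivor~\cite{cdgr,dm-2000,rousset,villemonais}.

The particle Gibbs sampler of Andrieu, Doucet and Holenstein~\cite{adh} turns this biased approximation into a Markov chain with the exact invariant law. One freezes the current path, runs the population around it, and selects a new ancestral line. In discrete time its convergence was studied in~\cite{alv,chopin-singh,dmkp,ldm}. The resulting estimates are stable when $N$ grows at least linearly with the horizon. Stability with a fixed $N$ has been proved for modified algorithms, such as backward sampling~\cite{klsv-mixing,lsv}, which use the transition densities of the model.

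The continuous time sampler was introduced by Arnaudon and Del Moral~\cite{adm}. For bounded potentials they proved a duality formula, which gives the reversibility of the transition $\KK_t$ with respect to the target $\QQ_t$. Under the mixing condition (\ref{H0}) below they also proved
\begin{equation}\label{old}
\Vert\mu\KK_t^n-\QQ_t\Vert_{\tv}\leq\left(c\,(t\vee1)/N\right)^n\,\Vert\mu-\QQ_t\Vert_{\tv}.
\end{equation}
They raised two questions: to treat hard obstacles, and to describe the convergence rates more precisely.

This article addresses both. Theorems~\ref{th-duality} and~\ref{th-global} extend the duality formula and (\ref{old}) to general killing. Theorem~\ref{th-local}, our main result, shows that the unmodified sampler, with a fixed number of particles, converges near the terminal time at a rate that does not depend on $t$. The time-uniform estimates we know of~\cite{adm,klsv-forgetting} concern a single run of the frozen system and do not improve with the number of iterations. We are not aware of a discrete time counterpart of theorem~\ref{th-local}.

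\subsection{Statement of the main results}

Let $S$ be a Polish space. We consider a possibly time inhomogeneous Markov process $X$ on $S$ with lifetime $\sigma$. Under $\PP_{s,a}$ it starts from $a$ at time $s$, we have $\sigma\in(s,\infty]$, and the path is c\`adl\`ag on $[s,\sigma)$. We assume that $\PP_{s,a}$ is measurable in $(s,a)$ and that
\[
\PP_{s,a}(\sigma=r)=0\qquad\text{for every } r<\infty.
\]
Let $D_{s,t}$ be the set of c\`adl\`ag paths from $[s,t]$ to $S$, and let $X_0$ have law $\eta_0$. We set
\[
Q_{s,t}(f)(a):=\EE_{s,a}\left(f(X_t)\,1_{\sigma>t}\right),\qquad Z_t:=\PP(\sigma>t),\qquad
\QQ_t:=\mathrm{Law}\left((X_s)_{s\leq t}\mid\sigma>t\right),
\]
and we assume $Z_t>0$. We write $\eta_t$ for the terminal marginal of $\QQ_t$. The setting of~\cite{adm} is that of a conservative process killed at a bounded rate $V_t(X_t)$.

The \emph{Fleming-Viot system} has $N\geq2$ particles, started independently from $\eta_0$ and moving as independent copies of $X$. A particle that dies is replaced by a child of one of the others, chosen uniformly. The \emph{system with frozen path} $x\in D_{0,t}$, with expectation $\EE^x$, has one particle that follows $x$ and never dies, and $N-1$ free particles started independently from $\eta_0$. When a free particle dies, the parent of its replacement is the frozen particle with probability $2/N$, and each other free particle with probability $1/N$.

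In both systems $J_t$ is the number of deaths up to time $t$. It may be infinite, in which case we speak of explosion; see~\cite{bbp} for examples. We write $\Ha_t$ for the whole history of the population, dead branches included, and $I_t$ for the label of the frozen particle, with $I_0$ uniform. The labelling is described in definition~\ref{def-system}.

\begin{theo}[Duality formula]\label{th-duality}
For $\QQ_t$-almost every $x$, the system with frozen path $x$ almost surely does not explode. For every measurable $F\geq0$,
\begin{equation}\label{duality}
\EE\Big(\big(1-\tfrac1N\big)^{J_t}\,\frac1N\sum_{k=1}^NF(\Ha_t,k)\Big)=Z_t\int\QQ_t(dx)\,\EE^x\big(F(\Ha_t,I_t)\big).
\end{equation}
The left-hand side refers to the Fleming-Viot system, and its integrand is $0$ on $\{J_t=\infty\}$.
\end{theo}

For a bounded potential, the unfrozen system of~\cite{adm} has jump rate $V/N$, instead of $V/(N-1)$, for each ordered pair of particles. Its law has density $(1-1/N)^{J_t}\exp(\int_0^tm_s(V_s)ds)$ with respect to the Fleming-Viot law, where $m_s$ is the empirical measure of the particles. Hence the left-hand side of (\ref{duality}) is their many-body Feynman-Kac measure. The frozen system is also theirs, up to the labelling.

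The \emph{particle Gibbs transition} $\KK_t(x,\cdot)$ is the law of an ancestral line chosen uniformly among the $N$ lines of the system with frozen path $x$. In case of explosion we return $x$. We set
\[
\mathrm{gap}(\KK_t):=\inf_F\frac{\QQ_t\left(F\,(F-\KK_tF)\right)}{\mathrm{Var}_{\QQ_t}(F)},\qquad
\alpha_t:=\sup_{0\leq s\leq r\leq t}\ \sup_{a\in S}\frac{Q_{s,r}(1)(a)}{\eta_sQ_{s,r}(1)}.
\]
Since $\eta_sQ_{s,r}(1)=Z_r/Z_s$, we always have $1\leq\alpha_t\leq1/Z_t$.

\begin{theo}[Convergence on the whole path]\label{th-global}
For every $N\geq2$ the transition $\KK_t$ is $\QQ_t$-reversible, and for every $x\in D_{0,t}$,
\begin{equation}\label{minor}
\KK_t(x,\cdot)\geq\epsilon\,\QQ_t\qquad\text{with}\qquad\epsilon:=\big(1-\tfrac1N\big)\,Z_t^{\,4\alpha_t/(N-2+4\alpha_t)}.
\end{equation}
Therefore, for every probability measure $\mu$ on $D_{0,t}$,
\begin{equation}\label{new-global}
\Vert\mu\KK_t^n-\QQ_t\Vert_{\tv}\leq(1-\epsilon)^n\,\Vert\mu-\QQ_t\Vert_{\tv},\qquad 1-\epsilon\leq\frac{1+4\alpha_t\log(1/Z_t)}{N}.
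\end{equation}
If $\eta_0$ has no atoms, then
\begin{equation}\label{gap}
\big(1-\tfrac1N\big)\,Z_t^{\,4\alpha_t/N}\leq\mathrm{gap}(\KK_t)\leq\big(1-\tfrac1N\big)\,Z_t^{\,1/(2N)}.
\end{equation}
\end{theo}

Suppose now that $X$ is a conservative process with semigroup $P_{s,t}$, killed at a rate $0\leq V_t\leq\bv$. The hypothesis of~\cite{adm} is that, for some $h,\rho>0$ and some probability measures $\chi_s$,
\begin{equation}\label{H0}
\rho\,\chi_s\leq P_{s,s+h}(a,\cdot)\leq\rho^{-1}\chi_s\qquad\text{for all } s\geq0,\ a\in S.
\end{equation}
It gives $\alpha_t\leq\rho^{-2}e^{h\bv}$ by (\ref{comparable}) below, and we have $\log(1/Z_t)\leq\bv t$. Thus (\ref{new-global}) contains (\ref{old}). For our last theorem we ask slightly more:
\[
(H)\qquad\text{condition (\ref{H0}) holds for some $h>0$ such that } h\bv\leq1/16.
\]
Elliptic diffusions on compact connected manifolds and irreducible finite chains satisfy (\ref{H0}) for every $h>0$. For them $(H)$ holds with any bounded potential.

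For a signed measure $\nu$ on $D_{0,t}$, let $\Vert\nu\Vert_{[w]}$ be the total variation norm of its image under restriction of the paths to $[(t-w)_+,t]$.

\begin{theo}[Horizon-free convergence]\label{th-local}
Assume $(H)$. There is a constant $c$, depending only on $(h,\rho,\bv)$, such that for all $N\geq c$, $t\geq0$, $w\geq1$, $n\geq1$ and every probability measure $\mu$ on $D_{0,t}$,
\begin{equation}\label{local}
\Vert\mu\KK_t^n-\QQ_t\Vert_{[w]}\leq\min\left\{\Big(\frac{c\,(w+n)}{N}\Big)^{n},\ e^{cw}\Big(1+\frac{n}{cN}\Big)^{-N/c}\right\}\Vert\mu-\QQ_t\Vert_{\tv}.
\end{equation}
\end{theo}

In particular, the terminal state of the $n$-th iterate has law $\eta_t+\mathrm{O}(N^{-n})$ for fixed $n$, and $\eta_t+\mathrm{O}(n^{-N/c})$ for fixed $N$, uniformly in $t$ and in the initial path. This holds although, by (\ref{gap}), the spectral gap may be exponentially small in $t$.

The three theorems are proved in sections~\ref{sec-duality}, \ref{sec-gibbs} and~\ref{sec-free}.

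\subsection{Illustrations and comments}

\subsubsection{Hard obstacles and unbounded potentials}

If $\Vert Q_{s,r}(1)\Vert\leq C_1e^{-\lambda(r-s)}$ and $Z_r\geq C_2e^{-\lambda r}$ for all $s\leq r$, then $\alpha_t\leq C_1^2/C_2$ for all $t$. This applies, with any $\eta_0$, to Brownian motion killed on leaving an arbitrary bounded connected open subset of $\RR^d$. The upper bound follows from the boundedness of the heat kernel at time $1$ and the spectral theorem. The lower bound holds with $C_2=\eta_0(\varphi)/\Vert\varphi\Vert$, where $\varphi>0$ is the Dirichlet ground state and $\lambda$ is its eigenvalue. It also applies to Brownian motion on $\RR^d$ with $V(a)=|a|^2/2$, for which $Q_{0,t}(1)(a)=(\cosh t)^{-d/2}e^{-|a|^2\tanh(t)/2}$. Neither model is covered by~\cite{adm}. In both, $\epsilon\geq e^{-C(1+t)/N}$.

\subsubsection{Optimality of the horizon-free rates}

Let $X$ flip between $-1$ and $1$ at rate $1/2$, let $\eta_0$ be uniform, and take $V=1$. Then $(H)$ holds, and the genealogy does not depend on the positions. The selected line is the frozen one with probability $1/N$. Otherwise, read backwards, it joins the frozen line at rate $2/N$. One iteration therefore resamples the last $L$ units of time, where $\PP(L>v)=(1-1/N)e^{-2v/N}$. After $n$ iterations the resampled length is the maximum $L^\star$ of $n$ independent copies of $L$.

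Start from the constant path $x=1$, and let $\Theta$ be an independent standard exponential variable. The mean of the $n$-th iterate at time $t-w$ is $\EE(e^{-(L^\star-w)_+}1_{L^\star\leq t})$, which tends to $\PP(L^\star\leq w+\Theta)$ as $t\to\infty$. The mean under $\QQ_t$ is $0$. Hence
\[
\sup_t\Vert\delta_x\KK_t^n-\QQ_t\Vert_{[w]}\geq\frac12\,\EE\Big(\big(1-e^{-2(w+\Theta)/N}\big)^n\Big).
\]
Restricting the expectation to $\{\Theta\geq n\}$, and then to $\{\Theta\geq\frac N2\log(1+\frac nN)\}$, gives the lower bounds
\[
\frac12\Big(\frac{w+n}{eN}\Big)^n\quad\text{if } 2(w+n)\leq N,\qquad\text{and}\qquad
\frac12\Big(1+\frac nN\Big)^{-3N/2}\quad\text{if } n\geq2N.
\]
So both rates in (\ref{local}) have the right order. In particular, no rate that is geometric in $n$ can hold uniformly in $t$.

\subsubsection{Comparisons with earlier methods}

Formula (\ref{duality}) is a spine decomposition. The doubled branching rate along the spine of a Fleming-Viot system was obtained as $N\to\infty$, on finite spaces, by Bieniek and Burdzy~\cite{bb}. See~\cite{bansaye} for spines in interacting populations and~\cite{harris-roberts} for several spines. The weight $(1-1/N)^{J_t}$ and the associated martingale appear in~\cite{cdgr,villemonais}.

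The idea of proving a minorization by freezing a second path and using Jensen's inequality is due to Andrieu, Lee and Vihola~\cite{alv}, who also use the discrete analogue of $\alpha_t$. Their bound loses a factor at each resampling step, so it degenerates when the time mesh goes to $0$. We replace their expansion by an exact Volterra equation in which the killing rate does not appear.

For theorem~\ref{th-local} we follow the length of the interval on which two copies of the chain agree, as Lee, Singh and Vihola~\cite{lsv} did for backward sampling. Here the interval grows from the terminal time, and it changes only on events that are exponentially rare in its length. We compare the favourable and the unfavourable rare events by a Harnack inequality. This rests on a forgetting property of the particle system. In discrete time, forgetting in $\mathrm{O}(\log N)$ steps was proved in~\cite{klsv-forgetting} by using the conditional independence of the particles, which is not available here. Contraction estimates for Fleming-Viot systems on discrete spaces, when mixing dominates the variation of the killing rate, are in~\cite{cloez-thai}.

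We do not prove theorem~\ref{th-local} for hard obstacles, for small $N$, or without the restriction on $h$.

\section{Some preliminary results}

\subsection{Basic notation}

All functions are measurable, $\Vert f\Vert$ is the uniform norm, and $\Vert\nu\Vert_{\tv}:=\frac12\sup_{\Vert f\Vert\leq1}|\nu(f)|$. For $z\in S^M$ we write $m(z):=M^{-1}\sum_i\delta_{z^i}$. The configuration $z^{-i}$ is $z$ without its $i$-th coordinate, and $z^{i\to a}$ is $z$ with that coordinate replaced by $a$. We set
\[
\wQ_{s,t}(a,dy):=\PP_{s,a}\left((X_r)_{s\leq r\leq t}\in dy,\ \sigma>t\right),\qquad
\phi_{s,t}(\mu):=\frac{\mu Q_{s,t}}{\mu Q_{s,t}(1)}.
\]
The restriction of $\QQ_t$ to $[s,t]$ is $(Z_s/Z_t)\,\eta_s\wQ_{s,t}$.

\subsection{Consequences of the mixing condition}

Assume (\ref{H0}) and put $\alpha:=\rho^{-2}e^{h\bv}$. For all $a,b\in S$ and $s\leq t$,
\begin{equation}\label{comparable}
Q_{s,s+h}(a,\cdot)\leq\alpha\,Q_{s,s+h}(b,\cdot)\qquad\text{and}\qquad Q_{s,t}(1)(a)\leq\alpha\,Q_{s,t}(1)(b).
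\end{equation}
The first inequality is immediate. It implies the second when $t-s\geq h$, and otherwise $e^{-h\bv}\leq Q_{s,t}(1)\leq1$. For $v+h\leq t$, the process conditioned to survive up to time $t$ has transition $Q_{v,v+h}(a,db)\,Q_{v+h,t}(1)(b)/Q_{v,t}(1)(a)$. Any two rows of this kernel are comparable within a factor $\alpha^2$. Doeblin's argument gives constants $C,\beta_0>0$ such that
\begin{equation}\label{stability}
\Vert\phi_{s,t}(\mu)-\phi_{s,t}(\mu')\Vert_{\tv}\leq Ce^{-\beta_0(t-s)}\qquad\text{for all }\mu,\mu'.
\end{equation}

\subsection{Bounded perturbations}

Let $B_v$ be a bounded measurable family of signed kernels on $S^M$. We write $\Sa^B_{s,r}$ for the perturbation of $P_{s,r}^{\otimes M}$ by $B$, defined by its Dyson-Phillips series. Two such semigroups are related by Duhamel's formula
\begin{equation}\label{duhamel}
\Sa^B_{s,r}=\Sa^{B'}_{s,r}+\int_s^r\Sa^{B'}_{s,v}\,(B_v-B'_v)\,\Sa^B_{v,r}\,dv.
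\end{equation}
It holds on all bounded functions, so we never need the generator of $X$.

\subsection{Maximal couplings}

Fix $t$ and put $t_k:=(t-k)_+$ for integers $k\geq0$. For $x,x'\in D_{0,t}$ let
\[
U(x,x'):=\min\left\{k\geq1:\ x\text{ and }x'\text{ differ somewhere on }[t_k,t]\right\},\qquad U(x,x):=\infty.
\]
Goldstein's theorem~\cite{goldstein} (see also~\cite[chapter 4]{thorisson}) states the following. Two random sequences in a Polish space can be coupled so that, for all $k$ simultaneously, the probability that their $k$-th shifts differ equals the total variation distance between the laws of these shifts. We apply it to the successive pieces of a path cut at the times $t_k$, followed by a constant sequence. Thus any two laws $\mu,\mu'$ on $D_{0,t}$ have a coupling $(Y,Y')$ such that
\begin{equation}\label{goldstein}
\PP\left(U(Y,Y')\leq k\right)=\Vert\mu-\mu'\Vert_{[k]}\qquad\text{for all }k\geq1.
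\end{equation}

\section{Particle models with several frozen lines}

In this section the killing is arbitrary.

\subsection{Description of the models}

\begin{defi}\label{def-system}
Let $0\leq q\leq N$, $\mathbf{x}=(x^1,\dots,x^q)\in D_{s,t}^q$ and $z\in S^{N-q}$. There are $N$ numbered sites, each holding one particle. The $q$ frozen particles follow the paths $x^p$ and never die. The free particles start from $z$ at time $s$ and move independently until one of them dies, say at time $r$ on site $i$. One of the following $N+q-1$ moves is then chosen uniformly.
\begin{itemize}
\item[(a)] For a site $j\neq i$: site $i$ receives a new free particle, at the position of the particle on site $j$.
\item[(b)] For a site $j$ holding a frozen particle: this particle passes to site $i$, and site $j$ receives a new free particle at the same position.
\end{itemize}
We record the event $(r,i,j)$ and restart the free particles independently from their current positions. The corresponding expectation is $\EE^{\mathbf x}_{s,z}$.
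\end{defi}

Lifetimes have no atoms, so deaths are not simultaneous. Each frozen particle is chosen as parent with probability $2/(N+q-1)$, and each surviving free particle with probability $1/(N+q-1)$. The cases $q=0$ and $q=1$ are the two systems of the introduction.

Let $J_r$ be the number of deaths in $(s,r]$, with $J_r=\infty$ from the accumulation time of the deaths onwards. On $\{J_t<\infty\}$, the history $\Ha_t$ consists of the trajectories seen on the $N$ sites and the list of events. The ancestral line $\XX^k_t\in D_{s,t}$ is read backwards from site $k$ at time $t$, passing from site $i$ to site $j$ at each event $(r,i,j)$ that it meets on site $i$. We write $I_t=(I^1_t,\dots,I^q_t)$ for the final sites of the frozen particles; their ancestral lines are $x^1,\dots,x^q$. Finally, we set
\[
\theta_q:=\frac{N+q-1}{N+q},\qquad\theta_q^{\infty}:=0.
\]

\subsection{A Volterra equation}

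\begin{lem}\label{lem-volterra}
Let $N\geq3$ and $x,y\in D_{s,t}$. Consider the system with frozen paths $x,y$ and a possibly random initial configuration $z$. Put $\mu:=\EE(m(z))$ and $Z^\mu_r:=\mu Q_{s,r}(1)$. Assume that $Z^\mu_t>0$ and that, for some $\alpha\geq1$, we have $\Vert Q_{v,r}(1)\Vert\leq\alpha Z^\mu_r/Z^\mu_v$ whenever $s\leq v\leq r\leq t$. Then
\[
\EE\big(\theta_1^{-J_t}\big)\geq(Z^\mu_t)^{\kappa-1}\qquad\text{with}\qquad\kappa:=\frac{4\alpha}{N-2+4\alpha}\leq\frac{4\alpha}N.
\]
\end{lem}

\begin{proof}
Let $T_0=s$, let $T_1<T_2<\cdots$ be the death times, and put $g(r):=\EE(\theta_2^{J_r})$. The measure $-dg=\sum_{n\geq0}(\theta_2^n-\theta_2^{n+1})\,\mathrm{Law}(T_{n+1})$ has no atoms, so $g$ is continuous. So is $Z^\mu$.

Fix $r$. Let $G_v$ be the sum of $Q_{v,r}(1)$ over the free particles at time $v$, and put $b(v):=Q_{v,r}(1)(x_v)+Q_{v,r}(1)(y_v)$. On $\{T_n<r\}$, let $G^-$ be the same sum at time $T_{n+1}\wedge r$, taken over the survivors only. Given the past at $T_n$, each free particle is independent of the first death time of the others. Conditioning on that time and using the semigroup property, we see that $G^-$ has conditional mean $G_{T_n}$.

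If $T_{n+1}\leq r$, the newborn particle adds on average $(G^-+2b(T_{n+1}))/(N+1)$ to the sum. Since $\theta_2(1+\frac1{N+1})=1$ and $\frac{\theta_2}{N+1}=1-\theta_2$, the variables $M_n:=\theta_2^{J_{T_n\wedge r}}G_{T_n\wedge r}$ satisfy
\[
\EE(M_{n+1}-M_n)=2\,(\theta_2^n-\theta_2^{n+1})\,\EE\left(b(T_{n+1})\,1_{T_{n+1}\leq r}\right).
\]
They are bounded and converge to $(N-2)\theta_2^{J_r}$, with or without explosion. Summing over $n$, we obtain
\begin{equation}\label{volterra}
(N-2)\,g(r)=(N-2)\,Z^\mu_r+2\int_s^r\left[Q_{v,r}(1)(x_v)+Q_{v,r}(1)(y_v)\right](-dg(v)).
\end{equation}
Put $\overline g:=g/Z^\mu$ and $L:=-\log Z^\mu$, so that $-dg/Z^\mu=-d\overline g+\overline g\,dL$. By (\ref{volterra}),
\[
(N-2)\,\overline g(r)\leq N-2+4\alpha\Big(1-\overline g(r)+\int_s^r\overline g\,dL\Big),\qquad\text{that is,}\qquad\overline g(r)\leq1+\kappa\int_s^r\overline g\,dL.
\]
Gronwall's lemma gives $g(t)\leq(Z^\mu_t)^{1-\kappa}$. Since $\theta_1\leq\theta_2$, Jensen's inequality gives $\EE(\theta_1^{-J_t})\geq1/g(t)$.
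\end{proof}

\section{Perturbation analysis}\label{sec-perturbation}

Throughout this section we assume $(H)$ and take $q\in\{1,2\}$ and $N\geq N_0$. The threshold $N_0$ and the positive constants $c,C$ depend only on $(h,\rho,\bv)$ and may change from line to line. The constants $C_T$ may also depend on $T$. We write $A\asymp B$ for $cB\leq A\leq CB$. All estimates are uniform in the frozen paths.

\subsection{Mean field estimates}

We forget the sites and give each newborn free particle the index of the one that died. Put $N':=N+q-1$, and for $N-4\leq M\leq N-q$ define on $S^M$
\[
\Ja^{M}_v(F)(z):=\frac1{N'}\sum_{i=1}^MV_v(z^i)\Big[\sum_{j\neq i}\big(F(z^{i\to z^j})-F(z)\big)+2\sum_{p=1}^q\big(F(z^{i\to x^p_v})-F(z)\big)\Big].
\]
We call \emph{$M$-system} the Markov process $\zeta$ whose semigroup $\Pa^M_{s,r}$ is the perturbation of $P^{\otimes M}$ by $\Ja^M$. The free particles form the $(N-q)$-system. These semigroups preserve symmetric functions.

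The next estimate is of a classical type~\cite{dm-2000,rousset}. We prove it in the appendix in the form that we need.

\begin{lem}\label{lem-lln}
Start the $M$-system from $z$ at time $s$. For $0\leq v-s\leq T$ and $\Vert f\Vert\leq1$, the variable $m(\zeta_v)(f)-\phi_{s,v}(m(z))(f)$ has $\mathbb L_2$-norm at most $C_T/\sqrt N$. If $M=N-q$, the same bound holds for $J_v/N+\log m(z)Q_{s,v}(1)$.
\end{lem}

Now let $\zeta$ be the $(N-q-1)$-system started from $z$ at time $s$, and set
\[
\pi_v:=\frac1{N'}\Big(\sum_j\delta_{\zeta^j_v}+2\sum_p\delta_{x^p_v}\Big),\qquad\lambda_v:=\frac1{N'}\sum_jV_v(\zeta^j_v)\leq\bv.
\]
Note that $\pi_v$ is a probability measure. Given $\zeta$, a \emph{tagged particle} moves according to $P$ and jumps at rate $V_v$ to a point drawn from $\pi_v$. Let $\nu_v$ be the difference of its conditional laws at time $v$ for two starting points $a,a'$ at time $s$. The following lemma is also proved in the appendix.

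\begin{lem}\label{lem-tagged}
For $T\geq h$ we have
\[
\EE\Big(e^{\int_s^{s+T}\lambda_vdv}\,\Vert\nu_{s+T}\Vert_{\tv}\Big)\leq Ce^{-\beta_0T}+C_T/\sqrt N.
\]
\end{lem}

\subsection{The influence of one particle}

Let $M=N-q$ and $\Pa=\Pa^M$. For a bounded function $F$ on $S^M$, define
\begin{align*}
|F|_1&:=\sup|F(a,z)-F(a',z)|,\\
|F|_2&:=\sup|F(a,b,z)-F(a',b,z)-F(a,b',z)+F(a',b',z)|\leq2|F|_1.
\end{align*}
For symmetric $F$, the choice of the coordinates in these definitions is irrelevant.

\begin{prop}\label{prop-influence}
There is $\beta>0$, depending only on $(h,\rho,\bv)$, such that for every bounded symmetric $F$ and all $s\leq r$,
\[
|\Pa_{s,r}F|_1\leq Ce^{-\beta(r-s)}|F|_1.
\]
\end{prop}

\begin{proof}
Put $F_v:=\Pa_{v,r}F$ and $f_i(v):=|F_v|_i$. We prove one inequality for $f_2$ and one for $f_1$, and then combine them.

\emph{Step 1: second differences.} We show that, for $s+h\leq r$,
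\begin{equation}\label{second}
f_2(s)\leq\frac12\sup_{[s,s+h]}f_2+\frac C{\sqrt N}\sup_{[s,s+h]}f_1.
\end{equation}
On configurations $(a,b,z)$ write $\Ja^M_v=\Ja^{M-2}_v+\Ra_v$, where the first operator acts on $z$. The operator $\Ra_v$ contains three kinds of terms.
\begin{itemize}
\item The particle $a$ jumps to a point $e\in\{z^j,x^p_v\}$. The term is $V_v(a)[F_v(e,b,z)-F_v(a,b,z)]$, and changing $b$ changes it by at most $\bv f_2(v)$. The weights of these terms add up to at most $1$. With the analogous terms for $b$, they contribute at most $4\bv f_2(v)$ to $|\Ra_vF_v|_2$.
\item The particle $z^j$ jumps to $a$. The term is $V_v(z^j)[F_v(a,b,z^{j\to a})-F_v(a,b,z)]$, with weight $1/N'$, and the same bound applies. With the analogous terms for $b$, the contribution is again at most $4\bv f_2(v)$.
\item One of $a,b$ jumps to the other. Each of these two terms is bounded by $\bv f_1(v)/N$.
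\end{itemize}
Hence $|\Ra_vF_v|_2\leq8\bv f_2(v)+8\bv f_1(v)/N$. The product semigroup $\Sa:=P\otimes P\otimes\Pa^{M-2}$ does not increase $|\cdot|_2$, and by (\ref{duhamel}),
\[
F_s=\Sa_{s,s+h}F_{s+h}+\int_s^{s+h}\Sa_{s,v}\Ra_vF_v\,dv.
\]
As $8\bv h\leq1/2$, it remains to prove that $|\Sa_{s,s+h}F_{s+h}|_2\leq Cf_1(s+h)/\sqrt N$.

Fix $a,a'$ and put
\[
G(\cdot):=\int\left[P_{s,s+h}(a,de)-P_{s,s+h}(a',de)\right]F_{s+h}(e,\cdot).
\]
This is a symmetric function on $S^{M-1}$ with $\Vert G\Vert\leq f_1(s+h)$. Let $\zeta\sim\Pa^{M-2}_{s,s+h}(z,\cdot)$, $B\sim P_{s,s+h}(b,\cdot)$ and $B_0\sim\chi_s$ be independent. Since the law of $B_0$ does not depend on $b$, it suffices to show that
\begin{equation}\label{hide}
|\EE\,G(B,\zeta)-\EE\,G(B_0,\zeta)|\leq C\Vert G\Vert/\sqrt N.
\end{equation}

Construct $\zeta$ by thinning. Each possible jump has a Poisson clock, of rate $\bv/N'$ for a free parent and $2\bv/N'$ for a frozen one, and is accepted with probability $V/\bv$. The number of rings in $[s,s+h]$ is Poisson with mean at most $N/16$, and a ring involves at most two particles. So, outside an event of probability $C/N$, at least $N/2$ particles are involved in no ring. Given the clocks, these particles move according to $P$, independently of one another and of the rest.

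By (\ref{H0}), each of them can be given a final position drawn from $\chi_s$ with probability $\rho$. Let $B_1,\dots,B_R$ be the positions obtained in this way. A binomial variable with parameters $(k,\rho)$ satisfies $\EE((1+\mathrm{Bin})^{-1})\leq1/(\rho(k+1))$, so $\EE((R+1)^{-1})\leq C/N$. Given the set of these particles and all the other coordinates of $\zeta$, the variables $B_0,\dots,B_R$ are independent with law $\chi_s$. Let $g\leq1/\rho$ be the density of $P_{s,s+h}(b,\cdot)$ with respect to $\chi_s$. By the symmetry of $G$,
\[
\EE\,G(B,\zeta)-\EE\,G(B_0,\zeta)=\EE\Big(G(B_0,\zeta)\,\frac1{R+1}\sum_{i=0}^R(g(B_i)-1)\Big).
\]
The Cauchy-Schwarz inequality gives (\ref{hide}), and (\ref{second}) follows.

\emph{Step 2: first differences.} On configurations $(a,z)$ write $\Ja^M_v=\Ja^{M-1}_v+\Aa_v+\Ba_v$. Here $\Aa_v$ contains the jumps of $a$, and $\Ba_v$ the jumps onto $a$. By symmetry of $F_v$,
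\[
\left|\left[F_v(a,z^{j\to a})-F_v(a,z)\right]-\left[F_v(a,z)-F_v(z^j,z)\right]\right|\leq f_2(v).
\]
Therefore
\[
\Ba_vF_v(a,z)=\lambda_v(z)F_v(a,z)+c_v(z)+e_v(a,z),\qquad\Vert e_v\Vert\leq\bv f_2(v),
\]
where $\lambda_v(z)=\sum_jV_v(z^j)/N'$ and $c_v$ does not depend on $a$. The operator $\Ja^{M-1}+\Aa$ describes the $(M-1)$-system $\zeta$ together with the tagged particle $A$. Apply (\ref{duhamel}) with $B'=\Ja^{M-1}+\Aa+\lambda$. For $s+T\leq r$ this gives
\[
F_s(a,z)=\EE\Big(e^{\int_s^{s+T}\lambda}F_{s+T}(A_{s+T},\zeta_{s+T})+\int_s^{s+T}e^{\int_s^v\lambda}\left[c_v(\zeta_v)+e_v(A_v,\zeta_v)\right]dv\Big).
\]
The law of $\zeta$ does not depend on $a$, so the term $c_v$ cancels when we compare $a$ and $a'$. Hence
\begin{equation}\label{first}
f_1(s)\leq\gamma_T\,f_1(s+T)+2(e^{\bv T}-1)\sup_{[s,s+T]}f_2,
\end{equation}
where $\gamma_T\leq e^{\bv T}$ is the supremum of the expectation in lemma~\ref{lem-tagged}.

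\emph{Step 3: conclusion.} Choose $T_0>0$ with $e^{\bv T_0}\leq9/8$. By (\ref{first}) and $f_2\leq2f_1$, the supremum of $f_1$ over an interval of length at most $T_0$ is at most three times its value at the right endpoint. So $f_1(v)\leq C_T|F|_1$ for $r-v\leq T$.

By lemma~\ref{lem-tagged} we can fix $T\geq h$, and then $N_0$, so that $\gamma_T\leq1/3$. Define $\beta$ by $e^{\beta T}=3/2$, and put $\Gamma_i:=\sup_{v\leq r}e^{\beta(r-v)}f_i(v)$, which is finite. We use the preceding bound for $r-v\leq T$, and (\ref{second}) and (\ref{first}) for the other values of $v$. This gives
\[
\Gamma_1\leq C|F|_1+\tfrac12\Gamma_1+C\,\Gamma_2,\qquad\Gamma_2\leq C|F|_1+\tfrac34\Gamma_2+C\,\Gamma_1/\sqrt N.
\]
For $N_0$ large enough we conclude that $\Gamma_1\leq C|F|_1$.
\end{proof}

\begin{cor}\label{cor-frozen}
Let $q=1$, and start the free particles independently from $\eta_0$ at time $0$. If $\tau\leq r$ and $x=x'$ on $(\tau,r]$, then for every bounded symmetric $F$,
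\[
|\EE^xF(\zeta_r)-\EE^{x'}F(\zeta_r)|\leq Ce^{-\beta(r-\tau)}|F|_1.
\]
\end{cor}

\begin{proof}
The two jump operators agree after time $\tau$. Before that, their values on a symmetric function $G$ differ by at most $2\bv|G|_1$. Apply (\ref{duhamel}) and proposition~\ref{prop-influence}.
\end{proof}

\subsection{A Harnack inequality}

Take $q=2$ and frozen paths $x,y$. For $s\leq r\leq t$ put
\[
W_{s,r}:=\frac{Z_r}{Z_s}\,\theta_1^{-(J_r-J_s)},\qquad H^{x,y}_s(z):=\EE^{x,y}_{s,z}(W_{s,t}).
\]
The function $H_s=H^{x,y}_s$ is symmetric, and it depends on $x,y$ only through their values on $(s,t]$. We have $H_t=1$ and $H_s(z)=\EE^{x,y}_{s,z}(W_{s,r}H_r(\zeta_r))$.

\begin{prop}\label{prop-harnack}
For all $s\leq r\leq t$ and $z,z'\in S^{N-2}$,
\begin{equation}\label{harnack}
\left|\log\frac{H^{x,y}_s(z)}{H^{x,y}_r(z')}\right|\leq C\Big(1+\frac{r-s}{\sqrt N}\Big).
\end{equation}
\end{prop}

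\begin{proof}
We first show that
\begin{equation}\label{moments}
\EE^{x,y}_{s,z}\big(W_{s,r}^{\pm2}\big)\leq Ce^{C(r-s)/\sqrt N}.
\end{equation}
Put $G_v:=\theta_1^{-J_v}/m(\zeta_v)Q_{v,r}(1)$. For $v\leq v'\leq(v+1)\wedge r$ and $g:=Q_{v',r}(1)/\Vert Q_{v',r}(1)\Vert$, we have
\[
\Delta:=\log\frac{G_{v'}}{G_v}=(J_{v'}-J_v)\log\big(1+\tfrac1N\big)+\log m(\zeta_v)Q_{v,v'}(1)+\log\frac{\phi_{v,v'}(m(\zeta_v))(g)}{m(\zeta_{v'})(g)}.
\]
By (\ref{comparable}), $1/\alpha\leq g\leq1$. Given the past at time $v$, lemma~\ref{lem-lln} bounds the $\mathbb L_2$-norm of $\Delta$ by $C/\sqrt N$. Also $|\Delta|\leq C+(J_{v'}-J_v)/N$, and $J_{v'}-J_v$ is dominated by a Poisson variable of mean $N\bv$. Using $|e^{\pm2\Delta}-1|\leq2|\Delta|e^{2|\Delta|}$ and the Cauchy-Schwarz inequality, we find that $e^{\pm2\Delta}$ has conditional mean at most $1+C/\sqrt N$. We iterate this over $\lceil r-s\rceil$ steps. Since $G_r/G_s\asymp W_{s,r}$ by (\ref{comparable}), we obtain (\ref{moments}).

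Let $C_1$ bound (\ref{moments}) for $r-s\leq\sqrt N$. For such times, Jensen's inequality gives $C_1^{-1/2}\leq\EE(W_{s,r})\leq C_1^{1/2}$. Put $R_s:=\sup H_s/\inf H_s$. Then $R_s\leq C_1$ when $t-s\leq\sqrt N$.

Otherwise take $r=s+\sqrt N$. A symmetric function $F$ has oscillation at most $N|F|_1$. So, by proposition~\ref{prop-influence}, the laws of $H_r(\zeta_r)$ for two starting configurations $z,z'$ are within total variation distance $\delta_N:=CNe^{-\beta\sqrt N}$. Couple the two runs so that these variables agree with probability at least $1-\delta_N$, and call the weights $W,W'$. For $\ell\geq1$, the event
\[
E:=\{H_r(\zeta_r)\neq H_r(\zeta'_r)\}\cup\{W>\ell\}\cup\{W'<1/\ell\}
\]
has probability at most $\delta_N+2C_1/\ell^2$. Splitting on $E$, we get
\[
H_s(z)\leq\ell^2H_s(z')+\sqrt{C_1\PP(E)}\,\sup H_r.
\]
We also have $\inf H_s\geq C_1^{-1/2}\inf H_r$. Choose $\ell$ and $N_0$ so that $C_1(\delta_N+2C_1/\ell^2)^{1/2}\leq1/2$. Then $R_s\leq\ell^2+R_r/2$, and by induction $R_s\leq C$ for all $s$.

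It follows that $H_s(z)\asymp\EE^{x,y}_{s,z}(W_{s,r})\,H_r(z')$ for all $s\leq r\leq t$. Together with (\ref{moments}), this proves (\ref{harnack}).
\end{proof}

\section{Duality formulae and Gibbs samplers}

\subsection{Freezing one more line}\label{sec-duality}

We return to arbitrary killing and $N\geq2$. Let $\Da_t(l)$ be the set of sites whose ancestral line at time $t$ starts on site $l$.

\begin{theo}\label{th-hierarchy}
Let $0\leq q<N$ and $\mathbf x\in D_{s,t}^q$. Let $l$ be a site holding a free particle at time $s$, with position $z^l$. For every $F\geq0$,
\begin{equation}\label{hierarchy}
\EE^{\mathbf x}_{s,z}\Big(\theta_q^{J_t}\sum_{k\in\Da_t(l)}F\big(\Ha_t,(I_t,k)\big)\Big)=\int\wQ_{s,t}(z^l,dy)\ \EE^{\mathbf x,y}_{s,z^{-l}}\big(F(\Ha_t,I_t)\big).
\end{equation}
On the right the path $y$ starts on site $l$, and for almost every $y$ this system almost surely does not explode.
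\end{theo}

\begin{proof}
We compare the two sides on $\{J_t=n\}$, first for the discrete choices and then for the paths.

On the left, the choice of $k$ marks a line of descent from $l$. This line always sits on a free site, and never on the site that dies. Suppose that it sits on $k'$ when site $i$ dies. After any of the $N+q-1$ moves it may stay on $k'$. After move (a) with $j=k'$ it may also pass to $i$. These $N+q$ possibilities are exactly the moves of the system in which the marked line is frozen, the last one being move (b). So the sequences of dying sites and moves on the two sides are in bijection. On the left a move has weight $\theta_q/(N+q-1)=1/(N+q)$, which is its probability on the right.

Fix such a sequence and put $r_0=s$. On the left, the paths in the $p$-th period are integrated as follows. The path of the dying particle is drawn from $\PP_{r_{p-1},\cdot}$, and its lifetime $r_p$ is required to be at most $t$. Given $r_p$, each other free path, including the marked one, is integrated against $\wQ_{r_{p-1},r_p}$. In the last period all free paths are integrated against $\wQ_{r_n,t}$.

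On the right the description is the same, except that the marked path is integrated once and for all against $\wQ_{s,t}(z^l,dy)$. By Fubini's theorem we may integrate the first dying path before $y$. Given $r_1$, the Markov property splits $\wQ_{s,t}$ into $\wQ_{s,r_1}$ followed by $\wQ_{r_1,t}$. The law of the second dying path involves $y$ only up to time $r_1$, so we can repeat the argument. After $n$ steps the two integrals coincide. Summing over the sequences and over $n$ proves (\ref{hierarchy}), with both sides restricted to $\{J_t<\infty\}$.

Finally, stop the same computation at the $n$-th death. The remaining piece of $y$ has mass $Q_{r_n,t}(1)\leq1$, and there are at most $N$ marked lines. Hence
\[
\int\wQ_{s,t}(z^l,dy)\ \PP^{\mathbf x,y}_{s,z^{-l}}(J_t\geq n)\leq N\theta_q^n,
\]
and the right-hand side tends to $0$.
\end{proof}

Theorem~\ref{th-duality} is the case $q=0$, $s=0$, averaged over $l$ and over $z\sim\eta_0^{\otimes N}$.

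For $q=1$, start from $z\in S^{N-1}$ at time $s$ and select one of the $N$ lines uniformly. Let $\Lambda^x_s(z,\cdot)$ be its law on the event that there is no explosion and that the line starts from a free particle. Inserting a factor $\theta_1^{-J_t}$ into the test function in (\ref{hierarchy}) gives
\begin{equation}\label{Lambda}
\Lambda^x_s(z,dy)=\frac1N\sum_{l=1}^{N-1}\wQ_{s,t}(z^l,dy)\ \EE^{x,y}_{s,z^{-l}}\big(\theta_1^{-J_t}\big).
\end{equation}

\subsection{Particle Gibbs samplers}\label{sec-gibbs}

We prove theorem~\ref{th-global}. By (\ref{duality}), for bounded $F,G$,
\begin{equation}\label{pair}
\QQ_t\left(F\,\KK_t(G)\right)=Z_t^{-1}\,\EE\big(\theta_0^{J_t}\,m(\XX_t)(F)\,m(\XX_t)(G)\big).
\end{equation}
This is symmetric in $(F,G)$, which proves reversibility.

Next, integrate (\ref{Lambda}) for $s=0$ over $z\sim\eta_0^{\otimes(N-1)}$. Since $z^{-l}$ is independent of $z^l$, we get
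\[
\KK_t(x,dy)\geq\big(1-\tfrac1N\big)\,Z_t\ \EE^{x,y}\big(\theta_1^{-J_t}\big)\ \QQ_t(dy),
\]
where the $N-2$ free particles start independently from $\eta_0$. For $N=2$ the expectation equals $1$. For $N\geq3$ we apply lemma~\ref{lem-volterra} with $\mu=\eta_0$ and $\alpha=\alpha_t$. This proves (\ref{minor}). The bounds (\ref{new-global}) and the lower bound in (\ref{gap}) follow at once.

For the upper bound, let $D\leq1-1/N$ be the proportion of the $N^2$ ordered pairs of lines of the Fleming-Viot system that start on different sites. Applying (\ref{duality}), and then (\ref{hierarchy}) with $q=1$, we find
\[
\EE\big((\theta_0\theta_1)^{J_t}D\big)=\big(1-\tfrac1N\big)Z_t^2.
\]
Define $p>1$ by $\theta_0\theta_1=\theta_0^p$. H\"older's inequality gives
\[
\varpi:=Z_t^{-1}\,\EE\big(\theta_0^{J_t}D\big)\leq\big(1-\tfrac1N\big)Z_t^{2/p-1},\qquad\frac2p-1=\frac{-\log(1-N^{-2})}{\log\frac{N+1}{N-1}}\geq\frac1{2N}.
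\]
The last inequality follows by comparing the power series in $1/N$ term by term.

If $\eta_0$ has no atoms, then for every $k$ we can split $D_{0,t}$ into $k$ cells $A_i$ of $\QQ_t$-mass $1/k$, according to the initial state. The sum $\sum_i\QQ_t(1_{A_i}(1_{A_i}-\KK_t1_{A_i}))$ is the stationary probability of changing cell. By (\ref{pair}) it is at most $\varpi$. The variances of the $1_{A_i}$ add up to $1-1/k$. Letting $k\to\infty$ gives $\mathrm{gap}(\KK_t)\leq\varpi$.\qed

\subsection{Horizon-free estimates}\label{sec-free}

We prove theorem~\ref{th-local}, with the conventions of section~\ref{sec-perturbation}. Fix $t$, write $\KK=\KK_t$, and for integers $k\geq1$ put
\[
\Delta_k(x,x'):=\Vert\KK(x,\cdot)-\KK(x',\cdot)\Vert_{[k]},\qquad d_n(k):=\sup_{x,x'}\Vert\KK^n(x,\cdot)-\KK^n(x',\cdot)\Vert_{[k]}.
\]
Since $\QQ_t$ is invariant, the left-hand side of (\ref{local}) is at most $d_n(\lceil w\rceil)\Vert\mu-\QQ_t\Vert_{\tv}$. It therefore suffices to bound $d_n(k)$.

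We start from a local form of (\ref{minor}). For a function $0\leq F\leq1$ on $D_{s,t}$ and $z\in S^{N-1}$, put
\[
\Psi_F(z):=\frac{m(z)\wQ_{s,t}(F)}{m(z)Q_{s,t}(1)}.
\]
By (\ref{comparable}) we have $|\Psi_F|_1\leq C/N$, and lemma~\ref{lem-volterra} applies to each term of (\ref{Lambda}) with $\mu=m(z^{-l})$. Since $e^{-\bv(t-s)}\leq m(z^{-l})Q_{s,t}(1)\leq\frac{N-1}{N-2}\,m(z)Q_{s,t}(1)$, we obtain
\begin{equation}\label{local-minor}
\Lambda^x_s(z,F)\geq\big(1-\tfrac2N\big)\,e^{-4\alpha\bv(t-s)/N}\,\Psi_F(z).
\end{equation}

\subsubsection{The first bound}

\begin{lem}\label{lem-one-step}
For $x\neq x'$, $u=U(x,x')$ and $k\geq1$, we have $\Delta_k(x,x')\leq\frac{Ck}N\,e^{-\beta(u-k)_+}$.
\end{lem}

\begin{proof}
Let $s=t_k$, and let $0\leq F\leq1$ depend on the path on $[s,t]$. By the Markov property, $\KK F(x)=\EE^x\Phi^x(\zeta_s)$, with the symmetric function $\Phi^x(z):=\EE^x_{s,z}(m(\XX_t)(F))$. Applying (\ref{local-minor}) to $F$ and to $1-F$ gives $\Vert\Phi^x-\Psi_F\Vert\leq Ck/N$. In particular $|\Phi^x|_1\leq Ck/N$.

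If $k\geq u$, we replace $\Phi^x$ and $\Phi^{x'}$ by $\Psi_F$ and use corollary~\ref{cor-frozen} with $\tau=r=s$. If $k<u$, then $\Phi^x=\Phi^{x'}$. We then use the corollary with $\tau=t_{u-1}$ and $r=s$, for which $r-\tau=u-1-k$.
\end{proof}

Couple $\KK^n(x,\cdot)$ and $\KK^n(x',\cdot)$ as in (\ref{goldstein}), and apply lemma~\ref{lem-one-step} to one more step. Since $e^{-\beta(U-k)_+}\leq\sum_{j\geq0}e^{-\beta j}1_{U\leq k+j}$, we get
\[
d_{n+1}(k)\leq\frac{Ck}N\sum_{j\geq0}e^{-\beta j}\,d_n(k+j).
\]
We iterate this from $d_0\leq1$. With $|j|=j_1+\dots+j_n$,
\[
d_n(k)\leq\Big(\frac CN\Big)^n\sum_{j_1,\dots,j_n\geq0}e^{-\beta|j|}\,(k+|j|)^n.
\]
Now $(k+|j|)^n\leq(k+2n/\beta)^n(1+\beta|j|/(2n))^n\leq(k+2n/\beta)^ne^{\beta|j|/2}$. Summing the geometric series gives
\[
d_n(k)\leq\left(C(k+n)/N\right)^n,
\]
which is the first bound in (\ref{local}).

\subsubsection{The second bound}

Fix any $z_\star\in S^{N-2}$ and define
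\[
\QQ^x_{[s]}(dy):=H^{x,y}_s(z_\star)\,\QQ_t(dy),\qquad p^x_s:=\QQ^x_{[s]}(1).
\]
These depend on $x$ only through its values on $(s,t]$. Formula (\ref{Lambda}) reads
\begin{equation}\label{Lambda-H}
\Lambda^x_s(z,dy)=\frac1N\sum_l\frac{Z_s}{Z_t}\,\wQ_{s,t}(z^l,dy)\,H^{x,y}_s(z^{-l}).
\end{equation}
Suppose that $s+h\leq t$. By (\ref{harnack}), $H^{x,y}_s(z^{-l})\asymp H^{x,y}_{s+h}(z_\star)$. By (\ref{comparable}), the restrictions of $(Z_s/Z_t)\wQ_{s,t}(z^l,\cdot)$ and of $\QQ_t$ to $[s+h,t]$ are comparable. Hence
\begin{equation}\label{shape}
\Lambda^x_s(z,\cdot)\asymp\QQ^x_{[s+h]}\qquad\text{after restriction of the paths to }[s+h,t].
\end{equation}
Taking total masses, and using (\ref{harnack}) and (\ref{local-minor}), we obtain
\begin{equation}\label{mass}
\Lambda^x_s(z,1)\asymp p^x_s\qquad\text{and}\qquad p^x_s\geq c\,e^{-C(t-s)/N}.
\end{equation}
This also holds for $t-s<h$, since both $\Lambda^x_s(z,1)$ and $p^x_s$ are then of order $1$.

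So $p^x_s$ is, up to constants, the probability that the selected line avoids the frozen one on $[s,t]$. The next lemma shows that this single number controls both the loss and the gain of agreement between two chains.

\begin{lem}\label{lem-drift}
Let $x\neq x'$, $u=U(x,x')$, $\tau=t_{u-1}$ and $p:=p^x_\tau=p^{x'}_\tau$. Then
\begin{align}
\Delta_k(x,x')&\leq Cp\,e^{-\beta(u-k)/2}&&\text{for }1\leq k<u,\label{loss}\\
\Delta_k(x,x')&\leq1-cp&&\text{for }u\leq k\leq u+\sqrt N.\label{gain}
\end{align}
\end{lem}

\begin{proof}
Let $k<u$, and let $0\leq F\leq1$ depend on the path on $[t_k,t]$. Let $E_0$ be the whole space. For $j\geq1$, let $E_j$ be the event that the selected line is carried by a free particle at time $t_j$. These events decrease. So the events $B_j:=E_{j-1}\setminus E_j$ for $1\leq j<k$, together with $B_k:=E_{k-1}$, form a partition.

The event $B_j$ depends only on the evolution after $t_j$. On $B_j$ with $j<k$, the selected line equals the frozen path on $[t_k,t_j]$. Hence
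\[
\KK F(x)=\sum_{j=1}^k\EE^x\Phi_j(\zeta_{t_j}),
\]
with symmetric functions $\Phi_j$ that involve $x$ only on $[t_k,t]$. They are therefore the same for $x'$. Since $B_j\subset E_{j-1}$, estimates (\ref{mass}) and (\ref{harnack}) give
\[
0\leq\Phi_j\leq Cp^x_{t_{j-1}}\leq Cp\,e^{C(u-j)/\sqrt N}\leq Cp\,e^{\beta(u-j)/2}.
\]
For $j=1$ we used $p^x_t=1$. By corollary~\ref{cor-frozen}, the $j$-th terms for $x$ and $x'$ differ by at most $Cp\,e^{-\beta(u-j)/2}$. Summing over $j\leq k$ proves (\ref{loss}).

Now let $u\leq k\leq u+\sqrt N$, so that $\tau-t_k\leq\sqrt N+1$. If $t_k\geq h$, we use (\ref{shape}) with $s=t_k-h$, and then (\ref{harnack}). This shows that $\KK(x,\cdot)\geq c\,\QQ^x_{[\tau]}$ after restriction to $[t_k,t]$. If $t_k<h$, then $\tau\leq h+\sqrt N+1$. In that case the same inequality follows from (\ref{harnack}) and from (\ref{Lambda-H}) with $s=0$, integrated over the initial configuration. The measure $\QQ^x_{[\tau]}=\QQ^{x'}_{[\tau]}$ has mass $p$, so (\ref{gain}) follows.
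\end{proof}

Let $0<\delta\leq\beta/4$ and put $\mathsf d:=e^{-\delta U}$. For $x\neq x'$, couple $\KK(x,\cdot)$ and $\KK(x',\cdot)$ as in (\ref{goldstein}). By lemma~\ref{lem-drift},
\[
\EE\,\mathsf d(Y,Y')=(1-e^{-\delta})\sum_{k\geq1}e^{-\delta k}\Delta_k(x,x')\leq e^{-\delta u}\Big(1+C\delta p-cp\,\big(1-e^{-\delta\sqrt N}\big)\Big),
\]
where $c$ and $C$ do not depend on $\delta$. We fix $\delta$ small, and then $N_0$ large, so that the bracket is at most $1-cp/2$. We then use the lower bound on $p$ in (\ref{mass}). This gives constants $c_1\in(0,1/2]$ and $c_2>0$ such that
\[
\EE\,\mathsf d(Y,Y')\leq\psi(\mathsf d(x,x')),\qquad\psi(d):=d-c_1d^{1+\gamma},\qquad\gamma:=c_2/N.
\]
For $N\geq c_2$ the map $\psi$ is increasing and concave from $[0,1]$ to itself, and so are its iterates $\psi_n$.

Let $0\leq F\leq1$ depend on the path on $[t_k,t]$. Then $|F(x)-F(x')|\leq e^{\delta k}\mathsf d(x,x')$. By induction and Jensen's inequality,
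\[
|\KK^nF(x)-\KK^nF(x')|\leq e^{\delta k}\,\EE\,\psi_{n-1}(\mathsf d(Y,Y'))\leq e^{\delta k}\,\psi_n(\mathsf d(x,x')).
\]
Finally, $\psi(d)^{-\gamma}=d^{-\gamma}(1-c_1d^\gamma)^{-\gamma}\geq d^{-\gamma}+c_1\gamma$. Therefore
\[
d_n(k)\leq e^{\delta k}\,\psi_n(1)\leq e^{\delta k}\Big(1+\frac{c_1c_2\,n}N\Big)^{-N/c_2}.
\]
This is the second bound in (\ref{local}), and theorem~\ref{th-local} is proved.\qed

\section*{Appendix}

In both proofs we write $\mu_v:=\phi_{s,v}(m(z))$ and $Z^\star_v:=m(z)Q_{s,v}(1)=\exp(-\int_s^v\mu_\tau(V_\tau)d\tau)$.

\subsection*{Proof of lemma~\ref{lem-lln}}

Fix $v$ and put $f_\tau:=P_{\tau,v}(f)$ and $\xi^i_\tau:=f_\tau(\zeta^i_\tau)$. Let $b^i_\tau$ be the value at $\zeta_\tau$ of $\Ja^M_\tau$ applied to $z\mapsto f_\tau(z^i)$. By (\ref{duhamel}),
\[
\mathcal M^i_\tau:=\xi^i_\tau-\xi^i_s-\int_s^\tau b^i
\]
is a martingale bounded by $C_T$. A jump moves only one coordinate, so for $i\neq j$ the same formula shows that $\xi^i_\tau\xi^j_\tau-\int_s^\tau(\xi^ib^j+\xi^jb^i)$ is a martingale. Expanding the product then gives $\EE(\mathcal M^i_v\mathcal M^j_v)=0$. Averaging over $i$, we obtain
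\[
m(\zeta_v)(f)=m(z)(f_s)+\int_s^v\left[m(\zeta_\tau)(V_\tau)\,m(\zeta_\tau)(f_\tau)-m(\zeta_\tau)(V_\tau f_\tau)\right]d\tau+R,
\]
where $R$ has $\mathbb L_2$-norm at most $C_T/\sqrt N$. The remainder includes the terms of order $1/N$ due to the frozen paths and to $M\neq N'$.

The flow $\mu_v$ satisfies the same equation with $R=0$. Let $e(v)$ be the supremum of the $\mathbb L_2$-errors over $\Vert f\Vert\leq1$ and over times up to $v$. Then $e(v)\leq C_T/\sqrt N+3\bv\int_s^ve$, and Gronwall's lemma proves the first claim.

For $M=N-q$, the process $J_v-M\int_s^vm(\zeta_\tau)(V_\tau)d\tau$ is a martingale with variance at most $N\bv T$. The second claim follows from the first.\qed

\subsection*{Proof of lemma~\ref{lem-tagged}}

Decomposing according to the last jump of the tagged particle, we have
\[
\nu_v=\nu_sQ_{s,v}+\int_s^v\nu_\tau(V_\tau)\,\pi_\tau Q_{\tau,v}\,d\tau,\qquad\nu_s=\delta_a-\delta_{a'}.
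\]
Put $g(v):=\nu_sQ_{s,v}(1)$ and $\overline\nu_v:=\nu_sQ_{s,v}-g(v)\mu_v$. Then $\overline\nu$ solves the same equation with $\mu_\tau$ in place of $\pi_\tau$. This follows from the three identities
\[
\mu_\tau Q_{\tau,v}=\frac{Z^\star_v}{Z^\star_\tau}\,\mu_v,\qquad\frac d{d\tau}\frac{g(\tau)}{Z^\star_\tau}=-\frac{\overline\nu_\tau(V_\tau)}{Z^\star_\tau}\quad\text{a.e.},\qquad g(s)=0.
\]
We can also write
\[
\overline\nu_v=Q_{s,v}(1)(a)\left[\phi_{s,v}(\delta_a)-\mu_v\right]-Q_{s,v}(1)(a')\left[\phi_{s,v}(\delta_{a'})-\mu_v\right].
\]
By (\ref{comparable}) and (\ref{stability}), it follows that
\begin{equation}\label{nubar}\tag{A.1}
\Vert\overline\nu_v\Vert_{\tv}\leq CZ^\star_v\,e^{-\beta_0(v-s)}.
\end{equation}
Subtracting the two equations gives
\begin{equation}\label{nudiff}\tag{A.2}
\nu_v-\overline\nu_v=\int_s^v(\nu_\tau-\overline\nu_\tau)(V_\tau)\,\pi_\tau Q_{\tau,v}\,d\tau+\int_s^v\overline\nu_\tau(V_\tau)\,(\pi_\tau-\mu_\tau)Q_{\tau,v}\,d\tau.
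\end{equation}
Put $r=s+T$. By lemma~\ref{lem-lln}, $\EE|(\pi_\tau-\mu_\tau)(f)|\leq C_T\Vert f\Vert/\sqrt N$ for $\tau\leq r$. Testing (\ref{nudiff}) against $V_v$ and using Gronwall's lemma, we get $\EE|(\nu_v-\overline\nu_v)(V_v)|\leq C_T/\sqrt N$. So at $v=r$ the first integral in (\ref{nudiff}) has expected norm at most $C_T/\sqrt N$.

We split the second integral at $r-h$. By (\ref{H0}), $Q_{\tau,\tau+h}(a,db)=k_\tau(a,b)\,\chi_\tau(db)$ with $0\leq k_\tau\leq1/\rho$. For $\tau\leq r-h$ this gives
\[
\EE\Vert(\pi_\tau-\mu_\tau)Q_{\tau,r}\Vert_{\tv}\leq\int\EE\left|(\pi_\tau-\mu_\tau)(k_\tau(\cdot,b))\right|\chi_\tau(db)\leq C_T/\sqrt N.
\]
For $\tau>r-h$, estimate (\ref{nubar}) gives $|\overline\nu_\tau(V_\tau)|\leq CZ^\star_re^{-\beta_0T}$. Altogether,
\[
\EE\Vert\nu_r\Vert_{\tv}\leq CZ^\star_r\,e^{-\beta_0T}+C_T/\sqrt N.
\]
Lemma~\ref{lem-lln} also gives $\EE|e^{\int_s^r\lambda}-1/Z^\star_r|\leq C_T/\sqrt N$. Since $\Vert\nu_r\Vert_{\tv}\leq1$ and $1/Z^\star_r\leq e^{\bv T}$, the lemma follows.\qed

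\end{document}
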